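# The Number of Trees Needed by the Embedded Trees Algorithm with Stable Cutting Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedded trees algorithm estimates a Gaussian process on a graph with cycles by solving a sequence of problems on spanning trees. We determine how many different tree problems it needs when states are scalar and each cutting matrix is stable, meaning that its own iteration matrix has spectral radius at most one. Suppose that deleting $k\ge1$ nodes leaves a forest. For a convergence bound that depends only on $k$, exactly $\lfloor\log_2k\rfloor+2$ tree problems are needed in the worst case for walk-summable models, and exactly $k+1$ for general models. Semidefinite cutting matrices attain both counts. There are attractive planar models with $N$ nodes on which every schedule of $T$ semidefinite cutting matrices needs $\Omega(N/4^T)$ iterations. In contrast, for attractive square grids with comparable edge weights and arbitrary node measurements, we construct 18 trees with semidefinite cutting matrices that halve the error in $O(\log^7N)$ iterations.

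## 1 Introduction

Gaussian estimation takes linear time on a tree, so trees are natural building blocks for inference on other graphs. The embedded trees (ET) algorithm of Wainwright, Sudderth and Willsky [1] fixes a few tree-structured modifications of a model and cycles through them. Its authors proved convergence for one tree with a semidefinite cutting matrix. They observed that several trees usually do better, and left the explanation open. Their experiments, on a grid and on a graph with one loop, each use two trees.

This paper asks how many trees are required. We work with scalar states, and count a tree once for each cutting matrix used with it. Our constructions use semidefinite cutting matrices. Our lower bounds cover all stable ones, which include every indefinite cutting matrix whose one-tree iteration converges.

We first consider the near-tree graphs advocated in [1], in which $k$ nodes meet every cycle. The number of trees needed for a convergence bound independent of the size and the potentials of the model is exactly $\lfloor\log_2k\rfloor+2$ for walk-summable models, and exactly $k+1$ in general. For one loop, both formulas give two. Below the first threshold, for fixed $k$, cycling through semidefinite cuts may gain only a constant factor over a single tree.

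We then turn to attractive grids with comparable edge weights. Although $k$ is now proportional to the number of nodes, a constant number of trees gives convergence in polylogarithmically many iterations.

## 2 Fundamentals of tree iterations

### 2.1 Problem formulation

Let $x\sim\mathcal N(0,P)$ be Markov on a connected graph $\mathcal G$ with $N$ scalar nodes. Let $y=Cx+v$, $v\sim\mathcal N(0,R)$, be measurements for which $C^TR^{-1}C$ is diagonal. The conditional mean solves $Q\hat x=C^TR^{-1}y$, where $Q=P^{-1}+C^TR^{-1}C$. We write $A[f]=f^TAf$, and measure errors using $\langle f,g\rangle=f^TQg$ and its norm $\|\cdot\|$.

A *tree matrix* is a positive definite matrix $M$ whose nonzero off-diagonal entries lie on a spanning tree of $\mathcal G$. Its cutting matrix is $K=M-Q$. As the definition in [1] permits, $K$ may change the diagonal and the weights of retained edges. An ET step is

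$$\hat x\leftarrow M^{-1}(K\hat x+C^TR^{-1}y),$$

and it multiplies the error by $I-M^{-1}Q$. We call $M$ *semidefinite* if $K\succeq0$, and *stable* if $\rho(M^{-1}K)\le1$, or equivalently $2M\succeq Q$. A *schedule* of $M_1,\dots,M_T$ is any sequence of steps using these matrices. It may depend on the initial error.

A *feedback set* is a set of nodes whose deletion leaves a forest. A model is *attractive* if $Q$ has no positive off-diagonal entry. It is *walk-summable* [3] if rescaling the variables makes $Q$ diagonally dominant. Attractive models are walk-summable.

### 2.2 Previous analyses

Sudderth et al. [2] showed that a one-tree iteration converges exactly when $Q+2K\succ0$. Chandrasekaran et al. [4] proved convergence for walk-summable models under arbitrary sequences of trees obtained by zeroing entries of $Q$. Neither result says how many trees are needed for a given rate.

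For graph Laplacians, the condition number achieved by one tree is at most its total stretch [5]. This gives a bound of $N\,\mathrm{polylog}\,N$ iterations on sparse graphs. On a homogeneous grid, the alternating direction method cycles through row and column solves. A fixed number of parameters gives an iteration count that is a power of $N$, and the logarithmic count uses logarithmically many parameters [6]. Multilevel methods [7] likewise make a separate correction at each scale.

Near-tree problems can also be solved by preconditioned conjugate gradients [2], or by conditioning on a feedback set [8]. Our lower bounds concern the ET recursion and do not apply to those methods.

### 2.3 Criteria for convergence

Part (a) of the next proposition is the standard subspace correction argument [9].

**Proposition 1.** Let $M_1,\dots,M_T$ be tree matrices.

(a) Suppose that they are semidefinite, and that every $f$ has a decomposition

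$$f=\sum_tf_t,\qquad \sum_tM_t[f_t]\le\kappa\,Q[f].\tag{1}$$

Then $\kappa^{-1}Q^{-1}\preceq\sum_tM_t^{-1}\preceq TQ^{-1}$, and one cycle multiplies the squared error by at most $1-1/(\kappa T^2)$. Hence $O(\kappa T^3)$ steps halve the error.

(b) Suppose that some $\mu\ne0$ satisfies

$$M_t^{-1}[\mu]\le\delta\,Q^{-1}[\mu]\quad\text{for all }t.\tag{2}$$

To halve the initial error $Q^{-1}\mu$, every schedule needs at least $1/(4\delta)$ steps if the matrices are semidefinite, and at least $1/\sqrt{8\delta}$ if they are stable.

*Proof.* Put $Y_t=M_t^{-1}Q$. This operator is self-adjoint for $\langle\cdot,\cdot\rangle$, with spectrum in $[0,1]$ in the semidefinite case and in $[0,2]$ in the stable case. Let $e_0,e_1,\dots$ be the errors.

(a) By Cauchy–Schwarz, $(\mu^Tf)^2\le\kappa Q[f]\sum_tM_t^{-1}[\mu]$. Taking $f=Q^{-1}\mu$ gives the lower matrix bound. The upper bound follows from $M_t\succeq Q$.

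Put $a_t=\langle e_{t-1},Y_te_{t-1}\rangle^{1/2}$. Then $\|e_t\|^2\le\|e_{t-1}\|^2-a_t^2$ and $\|e_t-e_{t-1}\|\le a_t$. Consequently $\langle e_0,Y_te_0\rangle^{1/2}\le\sum_{s\le t}a_s$, and

$$\kappa^{-1}\|e_0\|^2\le\sum_t\langle e_0,Y_te_0\rangle\le T^2\sum_ta_t^2\le T^2(\|e_0\|^2-\|e_T\|^2).$$

(b) Normalize $\|e_0\|=1$ and put $d_m=e_0-e_m$. If step $m$ uses $Y$, then $d_m=(I-Y)d_{m-1}+Ye_0$ and $\langle e_0,Ye_0\rangle\le\delta$. In the semidefinite case, convexity in an eigenbasis of $Y$ gives $\|d_m\|^2\le\|d_{m-1}\|^2+\delta$. In the stable case, $\|d_m\|\le\|d_{m-1}\|+\sqrt{2\delta}$. Halving requires $\|d_m\|\ge1/2$. ∎

### 2.4 Construction of cutting matrices

We build tree matrices with a familiar penalty argument (Finsler's lemma).

**Proposition 2.** Let $M_0,Z\succeq0$ have their nonzero off-diagonal entries on a common spanning tree. Suppose $M_0[f]>Q[f]$ for all nonzero $f\in\ker Z$. Then $M=M_0+\omega Z$ is a semidefinite tree matrix for large $\omega$, and $M[f]=M_0[f]$ on $\ker Z$.

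*Proof.* Otherwise there are unit vectors $f_\omega$ with $M_0[f_\omega]+\omega Z[f_\omega]<Q[f_\omega]$ as $\omega\to\infty$. A limit point lies in $\ker Z$ and violates the hypothesis. ∎

Every forest in $\mathcal G$ extends to a spanning tree, so the proposition gives two constructions.

**(I)** If $B$ is a feedback set, some semidefinite tree matrix has $M[f]=2Q[f]$ whenever $f$ vanishes on $B$. Take $Z[f]=\sum_{u\in B}f(u)^2$, and obtain $M_0$ from $2Q$ by zeroing the rows and columns in $B$.

**(II)** Let $\phi_1,\dots,\phi_m$ have disjoint supports, and suppose that $m=1$ or that $Q$ is diagonally dominant. Then some semidefinite tree matrix has

$$M\Big[\sum c_i\phi_i\Big]=3\sum c_i^2Q[\phi_i].$$

To see this, split each $\phi_i$ along the connected components of its support. The pieces of one function are $Q$-orthogonal, so it suffices to treat the family of pieces, which we again call $\phi_i$. They satisfy $Q[\sum c_i\phi_i]\le2\sum c_i^2Q[\phi_i]$. In the first case this follows from orthogonality. In the second, $Q$ is a sum of squares that each involve at most two nodes.

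Choose a spanning tree and a root $r_i$ in each support. Let $Z[f]$ be the sum of $(f(u)/\phi_i(u)-f(v)/\phi_i(v))^2$ over the edges of these trees, plus the sum of $f(u)^2$ over uncovered nodes. Then $\ker Z$ is the span of the $\phi_i$. Take $M_0[f]=3\sum Q[\phi_i]f(r_i)^2/\phi_i(r_i)^2$.

## 3 Graphs with a small feedback set

### 3.1 Choice of trees

**Theorem 1.** Suppose $\mathcal G$ has a feedback set $B$ of size $k\ge1$.

(a) For every model, there are $k+1$ semidefinite tree matrices satisfying (1) with $\kappa=3$.

(b) For every walk-summable model, there are $\lfloor\log_2k\rfloor+2$ semidefinite tree matrices satisfying (1) with $\kappa=116k^6$.

Part (a) recasts the feedback decomposition of [8]. Part (b) uses Kruskal's greedy merging with the union-by-size rule.

*Proof.* (a) The functions vanishing on $B$ have a $Q$-orthogonal complement of dimension $k$. Apply (I) once, and apply (II) to each member of a $Q$-orthogonal basis of the complement.

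(b) Rescaling preserves the assertion, so assume $Q$ is diagonally dominant. Then $Q[f]$ is a positively weighted sum of squares of *terms* of the form $f(u)$ or $f(u)\pm f(v)$. Applying an odd 1-Lipschitz function to the values of $f$ increases no term in modulus.

For $g\in\mathbb R^B$, let $Hg$ be the extension minimizing $Q$, and put $S[g]=Q[Hg]$. The Schur complement $S$ is positive definite and diagonally dominant. It is therefore a weighted sum of squares of at most $k^2$ terms.

*Step 1: a basis on $B$.* We maintain *live* vectors in $\{0,\pm1\}^B$ with disjoint supports. Each has a root at which it equals 1. Initially they are the $k$ coordinate vectors. A node in no live support is *retired*.

Process the terms of $S$ in order of decreasing weight. The current term $\ell$ is nonzero on at most two live vectors. If there are none, do nothing. Otherwise act as follows, where $f$ is the function to be decomposed.

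- Suppose there are two, $g$ and $g'$, with roots $r,r'$ and $|\operatorname{supp}g|\le|\operatorname{supp}g'|$. Choose $\sigma=\pm1$ with $\ell(g'+\sigma g)=0$. Replace both by $g'+\sigma g$, rooted at $r'$. Record $g$ with coefficient $c_g=f(r)-\sigma f(r')$.
- Suppose there is one, $g$, with root $r$. Remove it, and record it with coefficient $c_g=f(r)$.

The recorded vectors do not depend on $f$. Every processed term vanishes on every live vector. Since $S\succ0$, no live vector remains at the end, and exactly $k$ vectors are recorded. Each step preserves the identity

$$f|_B=\sum_{\text{recorded}}c_gg+\sum_{\text{live}}f(\text{root of }g)\,g.$$

If two recorded supports intersect, the later one is at least twice as large. Grouping by $\lfloor\log_2|\operatorname{supp}g|\rfloor$ thus gives $\lfloor\log_2k\rfloor+1$ classes, each with disjoint supports.

*Step 2: the coefficients.* Let $w$ be the current weight and put $\epsilon=(S[f|_B]/w)^{1/2}$. The current term and all earlier terms have modulus at most $\epsilon$ on $f$. Two statements hold by induction.

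- On a live support of size $m$, the values $g(u)f(u)$ lie in an interval of length $(m-1)\epsilon$. Indeed, a merging term is, up to sign, the difference of two such values for the merged vector.
- If $p$ nodes are retired, then $|f|\le p\epsilon$ on them. Indeed, a term that removes a support of size $m$ either involves one node, or joins the support to a retired node, or equals $\pm(g(u)f(u)+g(v)f(v))$ with $u,v$ in the support. In each case $|f|\le(p+m)\epsilon$ on that support.

So a vector recorded at weight $w$ has $|c_g|\le k\epsilon$. All earlier terms vanish on it, so $S[g]\le4k^2w$. Therefore

$$c_g^2S[g]\le4k^4S[f|_B]\le4k^4Q[f].$$

*Step 3: extension to the graph.* Clipping a function to $[-1,1]$ does not increase $Q$, so $\|g\|_\infty\le1$ implies $\|Hg\|_\infty\le1$. For distinct $g,g'$ in one class, applying this to $g\pm g'$ gives $|Hg|+|Hg'|\le1$. Define

$$\tilde g=\operatorname{sign}(Hg)\,(2|Hg|-1)_+.$$

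Then $\tilde g=g$ on $B$ and $Q[\tilde g]\le4S[g]$. Within a class, the functions $\tilde g$ have disjoint supports. Apply (II) to each class and (I) to $B$.

By Step 2, $\sum c_g^2Q[\tilde g]\le16k^5Q[f]$. The remainder $f_0=f-\sum c_g\tilde g$ vanishes on $B$, and

$$Q[f_0]\le(k+1)(1+16k^5)Q[f]\le34k^6Q[f].$$

The total cost in (1) is at most $(68k^6+48k^5)Q[f]$. ∎

### 3.2 Lower bound for walk-summable models

Fix $T\ge1$ and an even integer $L\ge4$. Start with $V_0=\{s_0\}$. For $j=1,\dots,T$, attach a new cycle of length $L$ at each node of $V_{j-1}$. We say that this cycle has *level* $j$, and call the attachment node its *base*. Form $V_j$ by adding to $V_{j-1}$ the node opposite the base on each new cycle. Put

$$Q[f]=\frac4Lf(s_0)^2+\sum_{j=1}^TL^{2j}\sum_{uv\text{ of level }j}(f(u)-f(v))^2.\tag{3}$$

This model is attractive and planar. It has $2^T-1$ cycles and $N\le2^TL$ nodes. The set $V_{T-1}$ is a feedback set of size $2^{T-1}$.

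**Theorem 2.** For model (3) and any $T$ stable tree matrices, (2) holds for some $\mu\neq0$ with $\delta=72\cdot2^T/L$. Thus, to halve some initial error, every schedule needs at least $\sqrt N/(24\cdot2^T)$ steps. If the matrices are semidefinite, it needs at least $N/(288\cdot4^T)$ steps.

The proof shows that a tree process with large variance at a node is nearly of rank one on all the finer cycles attached there. A matching argument then shows that $T$ such processes miss a direction.

*Proof.* *Step 1: test functionals.* Under the covariance $Q^{-1}$, the value at $s_0$ and the increment vectors of the different cycles are independent. On a level-$i$ cycle, the difference across an edge has variance at most $L^{-2i}$. Every difference on that cycle has variance at most $(L/4)L^{-2i}$, with equality for opposite nodes.

Consider the functional $f(s_0)$ and, for each cycle, the functional $L^i(f(a')-f(a))$. Here $i$ is the level, $a$ is the base, and $a'$ is the opposite node. Call these $2^T$ functionals $\mu_p$. They are orthogonal for $Q^{-1}$, and $Q^{-1}[\mu_p]=L/4$.

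For $s\in V_j$, the *cluster* $(s,j)$ consists of the nodes reachable from $s$ along cycles of level greater than $j$. The clusters form a binary tree of depth $T$. The children of $(a,i-1)$ are $(a,i)$ and $(a',i)$, and we associate with $(a,i-1)$ the cycle that joins them.

*Step 2: one tree.* Let $\xi\sim\mathcal N(0,M_t^{-1}/2)$, and write $\operatorname{sd}$ for standard deviation. Stability gives $\operatorname{Cov}\xi\preceq Q^{-1}$, so the upper bounds on variances above apply to $\xi$.

Call $(s,j)$ *active* for $t$ if $\operatorname{sd}(\xi_s)\ge L^{-j}$. Every node $u$ of an active cluster satisfies

$$\operatorname{sd}(\xi_u-\xi_s)\le\Big(\sum_{i>j}\frac L4L^{-2i}\Big)^{1/2}\le\frac{\operatorname{sd}(\xi_s)}{\sqrt{3L}},\qquad \operatorname{sd}(\xi_u)\ge\tfrac23\operatorname{sd}(\xi_s).\tag{4}$$

We claim that, for every cycle in this cluster, $\mu_p^T\xi$ differs from a multiple of $\xi_s$ by a variable of standard deviation at most 3.

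Let the cycle have level $i>j$. The spanning tree omits exactly one of its edges, $uv$. Label the endpoints so that $a'$ lies on the remaining path from $a$ to $u$. Let $\eta$ be the residual of $\xi$ after regression on $\xi_a$. By the Markov property, $\eta_u$ and $\eta_v$ are independent. Hence

$$\operatorname{sd}(\eta_u)\le\operatorname{sd}(\eta_u-\eta_v)\le\operatorname{sd}(\xi_u-\xi_v)\le L^{-i}.$$

The Markov property also gives $\xi_u=r\xi_{a'}+\zeta$, with $\zeta$ independent of $(\xi_a,\xi_{a'})$. By (4),

$$|r-1|\le\frac{\operatorname{sd}(\xi_u-\xi_{a'})}{\operatorname{sd}(\xi_{a'})}\le\frac{(\sqrt L/2)L^{-i}}{(2/3)L^{-j}}\le\frac12.$$

Since $\eta_u=r\eta_{a'}+\zeta$, it follows that $\operatorname{sd}(\eta_{a'})\le2L^{-i}$.

Now write $\xi_{a'}-\xi_a=\alpha\xi_a+\eta_{a'}$, where $|\alpha|\operatorname{sd}(\xi_a)\le(\sqrt L/2)L^{-i}$. By (4), $\operatorname{sd}(\alpha(\xi_a-\xi_s))\le L^{-i}$. Multiplying by $L^i$ proves the claim.

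*Step 3: a sparse matrix.* Write $\xi^t$ for the process of tree $t$. Call an active cluster *maximal* if no proper ancestor is active for the same $t$. We form a matrix $A$ with one row for each $\mu_p$. It has one column $d$ for each pair consisting of an index $t$ and a maximal active cluster $(s,j)$ for $t$. Put $z_d=\xi^t_s$. We can choose the entries so that

$$\operatorname{sd}\Big(\mu_p^T\xi^t-\sum_{d\text{ belonging to }t}A_{pd}z_d\Big)\le3\quad\text{for all }p,t.\tag{5}$$

For the cycle associated with $(a,i-1)$, use Step 2 if that cluster or an ancestor is active. Otherwise, each of $L^i\xi^t_a$ and $L^i\xi^t_{a'}$ either has standard deviation below 1, or is a multiple of $z_d$ for a maximal active child. The row for $f(s_0)$ is treated in the same way.

Thus the row for $f(s_0)$ uses only columns located at the root cluster. The row associated with a cluster uses only columns located at that cluster, at its ancestors, or at its children.

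*Step 4: the rows are dependent.* Suppose not. A nonzero term in the expansion of a maximal minor then matches the rows to distinct columns through nonzero entries.

Walk down from the root cluster. If the row of the current cluster is matched to a column at one of its children, move to that child. Otherwise move to either child. Together with the row for $f(s_0)$, this gives $T+1$ distinct columns located on one root-to-leaf path. But each $t$ has at most one maximal active cluster on such a path, a contradiction.

Choose $\gamma$ with $\sum\gamma_p^2=1$ and $\gamma^TA=0$, and put $\mu=\sum\gamma_p\mu_p$. Then $Q^{-1}[\mu]=L/4$, while (5) gives

$$M_t^{-1}[\mu]=2\operatorname{sd}(\mu^T\xi^t)^2\le18\Big(\sum_p|\gamma_p|\Big)^2\le18\cdot2^T.$$

Apply Proposition 1(b), using $L\ge N/2^T$. ∎

For fixed $T$, the semidefinite bound has the right order. Drop one edge term from each cycle in (3) and multiply the remaining form by $L$. By Cauchy–Schwarz, this single tree matrix satisfies $Q\preceq M\preceq LQ$, so it halves the error in $O(L)$ steps. The best $T$ semidefinite tree matrices improve on it by at most a factor $O(2^T)$. For fixed $T$, the weights in (3) are polynomial in $N$.

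### 3.3 Lower bound for general models

**Theorem 3.** For each $k\ge1$, there are a graph with a feedback set of size $k$ and models $Q_\lambda$ on it with the following property. Given $\delta>0$, for all sufficiently small $\lambda>0$, any $k$ stable tree matrices satisfy (2) for some $\mu\ne0$.

*Proof.* Let $B=\{1,\dots,k\}$. Add a node $z_{pq}$ for each pair $p<q$ in $B$, and nodes $z_i,u_i,v_i$ for $1\le i\le k^2$. With $a_i=(1,i,\dots,i^{k-1})^T$, define

$$Q_0[f]=\sum_{p<q}\big(f(z_{pq})-f(p)-f(q)\big)^2+\sum_i\Big[\big(f(z_i)-a_i^Tf|_B\big)^2+\big(f(u_i)-f(v_i)-a_i^Tf|_B\big)^2\Big].$$

Put $Q_\lambda=Q_0+\lambda I$, and join two nodes if they occur in the same square. Deleting $B$ leaves only isolated nodes and the edges $u_iv_i$.

If the assertion fails, then along a sequence $\lambda\to0$ there are stable tree matrices with $\sum_{t=1}^kM_t^{-1}\succeq\delta Q_\lambda^{-1}$. The matrices $\lambda Q_\lambda^{-1}$ converge to the Euclidean orthogonal projector $\Pi$ onto $\ker Q_0$. By stability we may pass to a subsequence on which $\lambda M_t^{-1}\to X_t$, with

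$$0\preceq X_t\preceq2\Pi,\qquad\sum_tX_t\succeq\delta\Pi.$$

Let $\xi\sim\mathcal N(0,X_t)$. It takes values in $\ker Q_0$.

We claim that three coordinates of $\xi$ that are pairwise linearly independent are jointly linearly independent. Three nodes of a tree are conditionally independent given their median. So their correlation matrix has the one-factor form $ll^T+\operatorname{diag}(1-l_j^2)$, with $l\in[-1,1]^3$. This form passes to the limit, because the three limiting variances are positive. Pairwise linear independence allows $|l_j|=1$ for at most one $j$, and the matrix is then positive definite.

It follows that whenever one coordinate is the sum or difference of two others, those two are linearly dependent. The nodes $z_{pq}$ therefore force $\xi|_B=\theta_t\zeta$, for a fixed vector $\theta_t$ and a standard Gaussian $\zeta$. Also $\xi_{v_i}=\xi_{u_i}-\xi_{z_i}$, so $\xi_{u_i}$ is a multiple of $\zeta$ whenever $a_i^T\theta_t\ne0$.

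A vector in $\ker Q_0$ can take arbitrary values on $B\cup\{u_i\}$. So the corresponding block of $\Pi$, and hence of $\sum X_t$, is positive definite. In particular, the $k$ vectors $\theta_t$ span $\mathbb R^k$, and none is zero.

A nonzero polynomial of degree below $k$ has at most $k-1$ roots. Hence some $i\le k^2$ has $a_i^T\theta_t\ne0$ for every $t$. On $B\cup\{u_i\}$, each $X_t$ then has rank at most one, so their sum cannot have rank $k+1$. ∎

### 3.4 Exact thresholds

**Corollary.** Fix $k\ge1$, and consider scalar models with a feedback set of size at most $k$. Let $T^*$ be the least $T$ such that every model has $T$ stable tree matrices whose schedules can halve every error in a number of steps bounded in terms of $k$ alone. Then $T^*=\lfloor\log_2k\rfloor+2$ for attractive models and for walk-summable models, and $T^*=k+1$ for general models.

*Proof.* Theorem 1 and Proposition 1(a) give the upper bounds. For the first lower bound, take $T=\lfloor\log_2k\rfloor+1$ in Theorem 2 and let $L\to\infty$. The second follows from Theorem 3 and Proposition 1(b). ∎

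## 4 Nearest-neighbor grids

Model (3) forces different scales into different trees. On a grid with comparable weights, one tree can serve many scales at once.

**Theorem 4.** On the $n\times n$ grid, with $N=n^2\ge4$, let

$$Q[f]=\sum_{uv}w_{uv}(f(u)-f(v))^2+\sum_uD_uf(u)^2,$$

where $1\le w_{uv}\le\Lambda$ and the $D_u\ge0$ are not all zero. There are 18 semidefinite tree matrices satisfying (1) with $\kappa=O(\Lambda\log^7N)$. Their trees depend only on $n$. Cycling through them halves the error in $O(\Lambda\log^7N)$ steps.

The proof uses a telescoping multilevel decomposition, as in [7]. The use of boundedly many families of plateaus, with variation confined to thin gaps at every scale, is inspired by Kolmogorov's superposition construction [10].

### 4.1 Trees from contours

Call an edge set $\Gamma$ a *contour system* if every unit face contains zero or two of its edges. Let $V_\Gamma$ be the space of functions that change only across edges of $\Gamma$.

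**Proposition 3.** For each contour system, some semidefinite tree matrix has $M[f]=2Q[f]$ on $V_\Gamma$. Its tree depends only on $\Gamma$.

*Proof.* In each face that meets $\Gamma$, join the midpoints of its two edges in $\Gamma$. This draws disjoint simple curves, each closed or ending on the boundary. Each curve separates the square, so the adjacency graph of the regions is a tree.

The nodes in a region are connected. Indeed, the corners of each piece of a face are connected by edges outside $\Gamma$, and adjoining pieces of a region share a corner.

Take a spanning tree in each region and one edge across each curve. Let $Z$ be the Laplacian of the trees inside the regions. Give each chosen crossing edge the total weight of the edges crossing its curve, add the diagonal $D$, and double the result to obtain $M_0$. Then $M_0[f]=2Q[f]$ on $\ker Z=V_\Gamma$. Apply Proposition 2. ∎

### 4.2 A multiscale family with 17 colors

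Let $b\ge2$ be the least integer with $b^b\ge n$, so that $b=O(\log N)$. On the integer line, let edge $x$ join nodes $x-1$ and $x$. Its $j$th digit is $\lfloor x/b^j\rfloor\bmod b$, for $j\geq0$. Its *level* is the position of its lowest zero digit, or $\infty$ if there is none. A *$j$-block* is an interval of edges $[mb^j,(m+1)b^j)$.

A *ramp of level $j$* is the set of level-$j$ edges in one $(j+1)$-block. It has $(b-1)^j$ edges, all in the first $j$-block. Its *profile* at node $v$ is the fraction of its edges $x$ with $x\le v$. Each ramp of level $j+1$ lies between two consecutive ramps of level $j$.

In an ordered sequence of ramps, a *hat* is the profile of one ramp minus that of the next. Its *span* is the smallest interval of edges containing both ramps. We use two sequences:

- *Level-$j$ hats* come from the ramps of level $j$.
- *Stage-$j$ hats* come from the ramps of levels $j$ and $j+1$ together.

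Each family is nonnegative and sums to one. A level-$j$ hat is a sum of one or two stage-$j$ hats, and a level-$(j+1)$ hat is a sum of $b+1$ of them.

A *level-$j$ tile* is a product of two level-$j$ hats, one in each coordinate. A *stage-$j$ bump* is a product of two stage-$j$ hats. We take $0\le j<b$, restrict to $\{0,\dots,n-1\}^2$, and discard functions that vanish there. At level $b$, we use the constant 1 as the only tile. Every tile of level $j+1$ is a sum of at most $(b+1)^2$ stage-$j$ bumps.

**Proposition 4.** The bumps can be given 17 colors so that, on every face, at most one bump of each color is nonconstant.

*Proof.* Take a stage-$j$ hat, and let $I$ be the $(j+1)$-block containing its first ramp. Edges of its span outside $I$ have level at most $j$. Let $\ell$ be the position of the lowest zero digit above $j$, which is the same for all edges of $I$. Every edge of the span has level at most $j$ or equal to $\ell$.

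Fix $i>j$. A stage-$i$ hat can be nonconstant on the span only if $i\in\{\ell-1,\ell\}$.

Assign to a level-$i$ ramp the $i$-block containing it. Assign to a level-$(i+1)$ ramp the $(i+1)$-block containing it, with the first $i$-block removed. These intervals are disjoint unions of $(j+1)$-blocks. A ramp whose interval does not contain $I$ has profile identically 0 or identically 1 on the span. At most one of the intervals contains $I$, and none does if $\ell\ge i+2$. So at most two stage-$i$ hats are nonzero on the span, and only one if $\ell\ge i+2$.

Now let a stage-$j$ bump have values $\ell\le\ell'$ for its two factors. It can be nonconstant only on faces in the product of the two spans. A bump of higher stage that is nonconstant there has stage $\ell-1$, $\ell$, $\ell'-1$ or $\ell'$. The stages $\ell'-1$ and $\ell'$ contribute at most four bumps each. Any other stage in this list is at most $\ell'-2$, and contributes at most two. So there are at most 12 conflicts with higher stages.

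Within one stage, only equal or consecutive hats have spans with a common edge. A bump therefore conflicts with at most four bumps that precede it in lexicographic order. Color greedily, from the highest stage down and lexicographically within a stage. At most 16 colors are ever forbidden. ∎

A stage-$j$ bump $\beta$ varies by at most $h_j=2(b-1)^{-j}$ on a face. Round it down to

$$\tilde\beta=h_j\lfloor\beta/h_j\rfloor.$$

Then $\tilde\beta$ takes at most two values on a face. They cannot form a checkerboard, because $\beta\ge0$ has equal products along the two diagonals. So $\tilde\beta$ changes across zero or two edges of each face.

By Proposition 4, the edges across which some rounded bump of color $t$ changes form a contour system $\Gamma_t$. Proposition 3 gives $M_1,\dots,M_{17}$. The last matrix is diagonal:

$$M_{18}[f]=\sum_u(8\Lambda+D_u)f(u)^2\ge Q[f].$$

### 4.3 Decomposition of the error

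*Proof of Theorem 4.* At the cost of a factor $\Lambda$ in (1), we may take all $w_{uv}=1$ and $\Lambda=1$.

Call a tile $\tau$ *light* if $\sum_uD_u\tau(u)\le1$. Given $f$, let $a_\tau$ be a value of $f$ of least modulus on $\operatorname{supp}\tau$ if $\tau$ is light, and let $a_\tau=0$ otherwise.

Let $W$ be a square subgrid containing $\operatorname{supp}\tau$, and let $Q_W$ consist of the terms of $Q$ inside $W$. Effective resistances in $W$ are $O(\log N)$ [11], which means that $(f(u)-f(v))^2\le O(\log N)Q_W[f]$ for $u,v\in W$. If $\tau$ is not light, then $\sum_WD_u>1$, so $\min_Wf^2\le Q_W[f]$. In both cases,

$$(f(u)-a_\tau)^2\le O(\log N)\,Q_W[f]\qquad(u\in W).\tag{6}$$

Put $F_j=\sum a_\tau\tau$, summed over the tiles of level $j$. Each stage-$j$ bump $\beta$ is a summand of one level-$j$ tile $\tau$ and one level-$(j+1)$ tile $\tau'$. With $c_\beta=a_\tau-a_{\tau'}$, we have $F_j-F_{j+1}=\sum_{\text{stage }j}c_\beta\beta$. Therefore

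$$f=F_b+\sum_\beta c_\beta\tilde\beta+\Big[(f-F_0)+\sum_\beta c_\beta(\beta-\tilde\beta)\Big].\tag{7}$$

Assign each $c_\beta\tilde\beta$ to the tree of its color, the constant $F_b$ to tree 1, and the bracket to tree 18. For $t\le17$, the assigned function lies in $V_{\Gamma_t}$, where $M_t$ agrees with $2Q$.

*The two end terms.* The choice of least modulus gives $Q[F_b]\le Q[f]$ and $|f-F_0|\le2|f|$. Level-0 tiles are indicators of blocks of side at most $b$. So (6) gives $M_{18}[f-F_0]\le O(b^2\log N)Q[f]$.

*The coefficients.* For each tile of level $j+1$, choose a square subgrid of side $O(b^{j+2})$ that contains its support and the supports of the level-$j$ tiles meeting it. At level $b$, take the whole grid. Tiles of level $j+1<b$ are spaced $b^{j+2}$ apart, so for fixed $j$ the squares have bounded overlap. Each square accounts for at most $(b+1)^2$ bumps. Applying (6) and summing over the $b$ stages gives

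$$\sum_\beta c_\beta^2\le O(b^3\log N)\,Q[f].\tag{8}$$

*The bumps.* If $c_\beta\ne0$, one of the two tiles of $\beta$ is light, so $\sum_uD_u\beta(u)^2\le1$. A stage-$j$ bump is supported on $O(b^{2j+2})$ nodes. Also $h_j=O(b^{-j})$, because $j\le b-1$.

Both $\tilde\beta$ and $\beta-\tilde\beta$ lie between 0 and $\beta$. The first changes by at most $h_j$ across an edge, and the second is at most $h_j$. Hence, whenever $c_\beta\neq0$,

$$Q[\tilde\beta]+M_{18}[\beta-\tilde\beta]=O(b^2).$$

Each node lies in the supports of at most $4b$ bumps, and each edge meets at most $8b$. By Cauchy–Schwarz and (8), the decomposition (7) costs $O(b^6\log N)Q[f]=O(\log^7N)Q[f]$. Proposition 1(a) completes the proof. ∎

## 5 Discussion

For scalar near-tree models and stable cutting matrices, the benefit of cycling has an exact threshold. It is logarithmic in the size of the feedback set for walk-summable models, and linear in general. On attractive grids with comparable weights, 18 trees give a polylogarithmic iteration count for every pattern of node measurements.

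The results also bear on modeling. The matrix $\sum_tM_t^{-1}$ is the covariance of a sum of $T$ independent processes on embedded trees. By Proposition 1(a), our constructions approximate $Q^{-1}$ in the semidefinite order within a factor $\kappa T$. Conversely, scale any such sum so that it is at most $Q^{-1}$. Each $M_t$ is then semidefinite, and (2) forces an approximation factor of at least $1/(T\delta)$. So the thresholds in the Corollary are also the numbers of independent embedded tree processes needed for a factor depending only on $k$.

Our cutting matrices reweight retained edges and need not have low rank, so we make no claim about the cost of the error covariance recursion in [1]. The lower bounds do not cover unstable cutting matrices. We have not optimized the exponents in Theorems 1 and 4, or the number 18. Whether two trees with semidefinite cutting matrices can give polylogarithmic convergence on the grid is left open.
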